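\documentclass[10pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[text={6.5in,9.5in},centering]{geometry}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\T{{\mathbb T}}
\def\cR{{\mathcal R}}
\def\eps{\varepsilon}
\def\ph{\varphi}
\newcommand{\SU}{\operatorname{SU}\nolimits}

\begin{document}

\title{Lorentzian Metrics without Causal Conjugate Points\\ on $\SU(2)$ and on All Closed Orientable Three-Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{The Lorentzian Problem on a Closed Three-Manifold}

Let $M$ be a closed connected orientable three-dimensional manifold, and let $g$ be a $C^\infty$ metric of signature $(-,+,+)$ on $M$. A nonzero vector $v$ is called timelike if $g(v,v)<0$, lightlike if $g(v,v)=0$, and causal in either case. All metrics are assumed to be time-oriented. In a (possibly local) orthonormal frame $X_1$, $X_2$, $X_3$ with $X_1$ future-directed, the problem of finding a longest curve has the form
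\begin{align}
&\dot q = u_1X_1+u_2X_2+u_3X_3, \qquad q\in M, \qquad u_1\geq\sqrt{u_2^2+u_3^2}, \label{pr1}\\
&q(0)=q_0,\qquad q(t_1)=q_1, \label{pr2}\\
&\int_0^{t_1}\sqrt{u_1^2-u_2^2-u_3^2}\,dt\to\max. \label{pr3}
\end{align}
Up to parameterization, its normal extremal trajectories are the timelike geodesics, and its abnormal extremal trajectories are the lightlike geodesics. We say that $g$ \emph{has no causal conjugate points} if no nontrivial Jacobi field along a timelike or lightlike geodesic vanishes twice.

Ali and Sachkov \cite{AS} studied this problem for the standard left-invariant frame on $\SU(2)\cong S^3$. There periodic timelike trajectories rule out longest curves, so an extremal can be optimal only locally. They also found conjugate points, after which local optimality is lost as well. For a Riemannian metric on $\SU(2)$ conjugate points are unavoidable: by the Cartan--Hadamard theorem, a closed Riemannian $n$-manifold without conjugate points is covered by $\R^n$. We ask whether topology forces conjugate points in the Lorentzian problem too.

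\section{Absence of Causal Conjugate Points}

The answer is negative. Neither the manifold nor the homotopy class of the metric gives an obstruction.

\begin{theorem}\label{main}
Let $M$ be a closed connected orientable three-dimensional manifold. Every time-oriented Lorentzian metric on $M$ can be joined, by a path of such metrics, to a $C^\infty$ metric without causal conjugate points. In particular, $M$ carries a Lorentzian metric without causal conjugate points.
\end{theorem}

The theorem makes no claim about spacelike geodesics. The metrics we construct are geodesically incomplete, and the corresponding systems \eqref{pr1} are not completely controllable. We do not know whether either feature can be avoided on $\SU(2)$.

\begin{corollary}
The left-invariant frame on $\SU(2)$ is homotopic to a smooth frame for which no extremal trajectory of problem \eqref{pr1}--\eqref{pr3} has conjugate points. Every compact arc of a normal extremal trajectory is then longest among the uniformly close admissible curves with the same endpoints.
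\end{corollary}

\begin{proof}
The path of metrics given by Theorem \ref{main} lifts to a path of orthonormal frames. Extend a timelike geodesic arc slightly to the past, up to a point $p$. The arc is the image under $\exp_p$ of a radial segment in the timelike cone of $T_pM$. Since there are no conjugate points, $\exp_p$ is a local diffeomorphism on a neighborhood $U$ of this segment. Uniformly close curves with the same endpoints lift to curves in $U$ joining the endpoints of the segment. By the Gauss lemma, the function $\sqrt{-g_p(v,v)}$ has unit timelike gradient for the metric $\exp_p^*g$. Hence the length of a lifted admissible curve is at most the increment of this function, which is the length of the arc.
\end{proof}

\begin{corollary}
In every dimension $n\geq3$ there is a closed Lorentzian manifold without causal conjugate points whose universal covering is not contractible.
\end{corollary}

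\begin{proof}
Multiply $\SU(2)$, with a metric from Theorem \ref{main}, by a flat Riemannian torus. Causal geodesics of the product project to causal geodesics of $\SU(2)$, and the Jacobi equation splits.
\end{proof}

The closest earlier result is the theorem of Bavard and Mounoud \cite{BM}: every connected component of the space of Lorentzian metrics on the torus or the Klein bottle contains a metric without conjugate points on geodesics of any type. Such tori were studied further by Mehidi \cite{Me}. Theorem \ref{main} is a three-dimensional counterpart for causal geodesics. Both surfaces in \cite{BM} are covered by the plane, so the question of Cartan--Hadamard type does not arise there. In higher dimensions, Guti\'errez, Palomo and Romero \cite{GPR} obtained restrictions on compact manifolds without lightlike conjugate points in the presence of a timelike conformal field. The Lorentzian Cartan--Hadamard theorems in \cite{BEE,CFH} require additional hypotheses, such as global hyperbolicity or a path-lifting property of the exponential map.

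To prove Theorem \ref{main}, we cut $M$ along tori into pieces on which the second variation can be estimated separately (Section \ref{sec:var}). The main step is the construction of a solid torus that can be attached along any slope (Section \ref{sec:kill}). The remaining piece is a link exterior (Section \ref{sec:link}). The homotopy class is adjusted in Section \ref{sec:hom}. This scheme of surgery followed by twisting is borrowed from the construction of contact structures by Martinet and Lutz, see \cite[Ch.~4]{Ge}.

\section{Investigation Using the Second Variation}\label{sec:var}

\subsection{The Index Form}

Let $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$, and put
$$
\cR(v,w)=g(R(w,v)v,w).
$$
This is a quadratic form in the bivector $v\wedge w$. We call a metric \emph{defocusing} on a set if $\cR(v,w)\leq0$ there for all timelike $v$ and all $w$.

Timelike geodesics $\gamma(\tau)$ are parameterized by arc length, and a dot denotes the (covariant) derivative in $\tau$. A \emph{normal field} is a continuous piecewise smooth field along $\gamma$ orthogonal to $\dot\gamma$. The metric is positive definite on $\dot\gamma^\perp$, and we write $|\xi|^2=g(\xi,\xi)$. The index form on a segment $[\alpha,\beta]$ is
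$$
I(\xi,\zeta)=\int_\alpha^\beta\left(g(\dot\xi,\dot\zeta)-g(R(\xi,\dot\gamma)\dot\gamma,\zeta)\right)d\tau,\qquad I(\xi)=I(\xi,\xi).
$$
If $Z$ is a normal Jacobi field, then integration by parts gives
\begin{equation}\label{parts}
I(Z,\zeta)=g(\dot Z,\zeta)\Big|_\alpha^\beta.
\end{equation}

\begin{lemma}\label{lem:index}
Suppose that on a Lorentzian three-manifold without boundary $I(\xi)\geq0$ for every timelike geodesic segment and every normal field $\xi$ vanishing at its endpoints. Then there are no causal conjugate points.
\end{lemma}

\begin{proof}
Let a nontrivial Jacobi field $Z$ along a timelike geodesic vanish at $\alpha$ and $\beta$. Then $Z$ is normal. Prolong the geodesic slightly beyond $\beta$ and extend $Z$ by zero. We have $I(Z)=0$, so $Z$ lies in the kernel of the nonnegative form $I$. This contradicts \eqref{parts}, since $\dot Z(\beta)\neq0$.

Now let $\gamma$ be lightlike. Choose a parallel frame $\dot\gamma$, $e$, $n$ with $e\perp\dot\gamma$. The operator $w\mapsto R(w,\dot\gamma)\dot\gamma$ annihilates $\dot\gamma$ and takes values in the span of $\dot\gamma$ and $e$. Its matrix is therefore triangular, with diagonal $(0,k(\tau),0)$. The matrix solution of the Jacobi equation with initial value zero and initial derivative the identity has determinant $\tau^2y(\tau)$, where
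$$
\ddot y+ky=0,\qquad y(0)=0,\quad \dot y(0)=1.
$$
The zeros of $y$ are simple, so the determinant changes sign at a conjugate point. By continuous dependence on the initial velocity, it then changes sign along nearby timelike geodesics. This has just been excluded.
\end{proof}

\begin{lemma}\label{lem:kill}
Let $K_1$, $K_2$ be commuting Killing fields, and let $\gamma$ be a timelike geodesic. Then $Z_i=K_i+g(K_i,\dot\gamma)\dot\gamma$ are normal Jacobi fields, and $\dot Z_i=\nabla_{\dot\gamma}K_i$. If $K_1$, $K_2$, $\dot\gamma$ are linearly independent on $[\alpha,\beta]$, then every normal field has the form $\xi=f_1Z_1+f_2Z_2$, and
\begin{equation}\label{square}
I(\xi)=\int_\alpha^\beta|\dot f_1Z_1+\dot f_2Z_2|^2d\tau+g(f_1\dot Z_1+f_2\dot Z_2,\xi)\Big|_\alpha^\beta.
\end{equation}
\end{lemma}

\begin{proof}
A Killing field $K$ is a Jacobi field along any geodesic, and $g(K,\dot\gamma)$ is constant. This gives the first statement. The expression
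$$
g(\dot Z_i,Z_j)=g(\nabla_{\dot\gamma}K_i,K_j)=-g(\nabla_{K_j}K_i,\dot\gamma)
$$
is symmetric in $i$, $j$, because $[K_1,K_2]=0$. Put $U=\sum\dot f_iZ_i$ and $V=\sum f_i\dot Z_i$, so that $\dot\xi=U+V$. The symmetry and the Jacobi equation give
$$
\frac{d}{d\tau}g(V,\xi)=2g(U,V)+|V|^2-\cR(\dot\gamma,\xi)=|\dot\xi|^2-\cR(\dot\gamma,\xi)-|U|^2,
$$
and \eqref{square} follows.
\end{proof}

\subsection{Blocks}

A compact time-oriented Lorentzian three-manifold is called a \emph{block} if it has the following two properties.
\begin{itemize}
\item[(B1)] Every boundary component has a collar $[0,\delta)\times\T^2$ on which the metric is $ds^2+G$. Here $G$ is a Lorentzian form with constant coefficients on a torus $\T^2=\R^2/\Lambda$.
\item[(B2)] We have $I(\xi)\geq0$ for every timelike geodesic segment and every normal field $\xi$ that vanishes at those endpoints of the segment which do not lie on the boundary.
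\end{itemize}
A defocusing metric satisfies (B2). By Lemma \ref{lem:index}, a block without boundary has no causal conjugate points.

\begin{lemma}\label{lem:glue}
If finitely many blocks are glued along some of their boundary tori by isometries preserving the time orientation, then the result is a block.
\end{lemma}

\begin{proof}
By (B1) the glued metric is smooth. A geodesic tangent to a gluing torus stays in this torus, where the curvature vanishes. Any other geodesic segment meets the gluing tori at finitely many parameter values. Divide it at these values and apply (B2) to each part.
\end{proof}

When a given manifold is cut along tori and the pieces are made into blocks, we straighten the collars by an isotopy, so that the glued metric is smooth in the given smooth structure. On a piece with a torus action we take this isotopy to be equivariant.

We fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac12,+\infty)$.

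\begin{example}\label{ex:pants}
Let $P$ be a sphere with three holes, with a hyperbolic metric for which the boundary is geodesic. Near each boundary circle the metric is $ds^2+\cosh^2s\,d\ph^2$, $s\geq0$. For small $\delta>0$, replace $\cosh s$ by the function $b$ with $b'=\chi(s/\delta)\sinh s$ and $b=\cosh s$ for $s\geq\delta/2$. This function is positive, convex, and constant near $s=0$. We obtain a metric $h$ of nonpositive curvature with product collars. The metric $h-d\psi^2$ on $P\times S^1$ is defocusing, so $P\times S^1$ is a block.
\end{example}

\section{Metrics with Two Killing Fields}\label{sec:kill}

In the blocks of this section all the focusing curvature lies in a thin layer between two lightlike tori. A timelike geodesic passing through the layer can cross at most one of these tori, and it ends before it has time to focus. The use of incompleteness to avoid conjugate points comes from the study of the Clifton--Pohl torus in \cite{BM}. Lightlike barriers with opposite generators also occur in Galloway's examples \cite{Ga}.

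\subsection{Definition of the Metric}

Let $\rho_-<-1$ and $\rho_+>1$. Let $A$ and $b$ be continuous functions on $[\rho_-,\rho_+]$, smooth on $[\rho_-,0]$ and on $[0,\rho_+]$, which satisfy the following conditions.
\begin{itemize}
\item[(W1)] $A>0$ for $|\rho|<1$, $A<0$ for $|\rho|>1$, and $b>0$ for $\rho>\rho_-$. Both functions are even on $[-1,1]$.
\item[(W2)] $b''\geq0$ and $A''\geq A'b'/b\geq0$ for $\rho>\rho_-$, $\rho\neq0$.
\item[(W3)] $A$ and $b$ are constant near $\rho_+$. Near $\rho_-$, either they are constant, or $\rho_-=-2$, $b=\rho+2$ and $A=b^2-1$. We call the latter possibility the \emph{axial case}.
\end{itemize}

First we smooth the corner at $\rho=0$. Fix a smooth even function $\theta$ with $\theta(x)=|x|$ for $|x|\geq1$ and $0<\theta\leq1$ on $[-1,1]$. Let $0<\eps\leq\frac14$. On the set $|\rho|\leq\eps$, called the \emph{layer}, replace $A(\rho)$ and $b(\rho)$ by $A(\eps\theta(\rho/\eps))$ and $b(\eps\theta(\rho/\eps))$. We keep the notation $A$, $b$ for the smoothed functions. Below, $C$ denotes positive constants independent of $\eps$ and of the geodesic under consideration. On the layer,
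\begin{equation}\label{bounds}
C^{-1}\leq A,\,b\leq C,\qquad |A'|+|b'|\leq C,\qquad |A''|+|b''|\leq C/\eps.
\end{equation}

Choose a smooth function $c(\rho)$ equal to $1$ for $\rho\leq-\frac12$, to $0$ for $|\rho|\leq\frac14$, and to $-1$ for $\rho\geq\frac12$. Let $\Lambda$ be a lattice in the plane with coordinates $(t,\ph)$. On $W=[\rho_-,\rho_+]\times\R^2/\Lambda$ define
\begin{equation}\label{metric}
g=A\,dt^2+2c\,dt\,d\rho+\frac{c^2-1}{A}\,d\rho^2+b^2d\ph^2,
\end{equation}
where the coefficient of $d\rho^2$ is taken to be zero for $|\rho|\geq\frac12$. The form $g_2$ consisting of the first three terms has determinant $-1$, so $g$ is Lorentzian. Where $A\neq0$, the substitution $d\tilde t=dt+c\,d\rho/A$ gives
\begin{equation}\label{diag}
g=A\,d\tilde t^{\,2}-\frac{d\rho^2}{A}+b^2d\ph^2.
\end{equation}
In particular, (B1) holds at an end where $A$ and $b$ are constant, and the Killing fields $\partial_t$, $\partial_\ph$ are parallel near such an end.

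In the axial case we take $\Lambda=(2\pi\Z)^2$ and collapse the $\ph$-circles at $\rho=-2$ to points. Then $W$ is a solid torus, and we call its central circle the axis. Near the axis, \eqref{diag} is the de Sitter metric
$$
-(1-b^2)\,d\tilde t^{\,2}+\frac{db^2}{1-b^2}+b^2d\ph^2,
$$
which is smooth in the coordinates $(\tilde t,\ b\cos\ph,\ b\sin\ph)$.

From \eqref{metric} we find
\begin{equation}\label{grad}
\nabla\rho=c\,\partial_t-A\,\partial_\rho,\qquad g(\nabla\rho,\nabla\rho)=-A.
\end{equation}
The field equal to $\partial_t$ for $\rho\leq-1$, to $\nabla\rho$ for $|\rho|\leq1$, and to $-\partial_t$ for $\rho\geq1$ is continuous and causal. Thus $W$ is time-orientable, and $\partial_t$ is future-directed at one end and past-directed at the other. We allow either time orientation.

\subsection{Estimate of the Index Form}

\begin{theorem}\label{th:wall}
Under conditions {\rm(W1)--(W3)}, the manifold $(W,g)$ is a block for all sufficiently small $\eps$.
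\end{theorem}

\begin{proof}
It remains to verify (B2). We do this in four steps:
\begin{itemize}
\item[(a)] the metric is defocusing outside the layer;
\item[(b)] a passage through the layer contributes a nonnegative amount to $I(\zeta)$ if $\zeta$ vanishes at $\rho=0$;
\item[(c)] a timelike geodesic that meets the layer is of one of two types;
\item[(d)] condition (B2) holds for both types.
\end{itemize}

(a) The metric $g$ is a warped product with base $g_2$. By \eqref{diag}, the Gaussian curvature of $g_2$ is $A''/2$ and the Hessian of $\rho$ is $-\frac12A'g_2$. By continuity this remains true where $A=0$. Hence the Hessian of $b$ on the base is $b''d\rho^2-\frac12A'b'g_2$.

Let $e_0$, $e_1$ be an orthonormal frame of the base, and let $e_2=\partial_\ph/b$. Write $v\wedge w=\mu\,e_0\wedge e_1+Y\wedge e_2$ with $Y$ tangent to the base. Put
$$
Q=g(v,v)g(w,w)-g(v,w)^2=-\mu^2+g(Y,Y),\qquad \kappa=\frac{A'b'}{2b}.
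$$
The curvature formulas for a warped product \cite[Ch.~7]{ON} give
\begin{equation}\label{curv}
\cR(v,w)=-\frac{A''}{2}\mu^2-\frac{\operatorname{Hess}b\,(Y,Y)}{b}
=\kappa Q-\left(\frac{A''}{2}-\kappa\right)\mu^2-\frac{b''}{b}\,d\rho(Y)^2.
\end{equation}
If $v$ is timelike, then $Q\leq0$. By (W2), each of the three terms on the right is nonpositive outside the layer. On the axis the conclusion follows by continuity.

\medskip
(b) A timelike geodesic has the first integrals $E=-g(\dot\gamma,\partial_t)$ and $L=g(\dot\gamma,\partial_\ph)$. The condition $g(\dot\gamma,\dot\gamma)=-1$ gives
\begin{equation}\label{radial}
\dot\rho^2=E^2+A\left(1+\frac{L^2}{b^2}\right).
\end{equation}
Put $p=\sqrt{1+E^2+L^2}$. By \eqref{bounds} and \eqref{radial}, we have $C^{-1}p\leq|\dot\rho|\leq Cp$ on the layer. So a passage through the layer occupies a parameter interval $\Delta$ of length at most $C\eps/p$.

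On the layer take $e_0=\sqrt A\,\partial_\rho$ and $e_1=\partial_t/\sqrt A$. Let $w\perp\dot\gamma$, and let $\omega_{ij}$, $i<j$, be the components of $\dot\gamma\wedge w$. The sum of their squares does not change under rotations of $e_1$, $e_2$ or under a change of sign of $e_0$. To compute it, we may therefore assume that
$$
\dot\gamma=(\cosh\vartheta,\ \sinh\vartheta,\ 0),\qquad w=(w_1\sinh\vartheta,\ w_1\cosh\vartheta,\ w_2),\qquad \cosh^2\vartheta=\dot\rho^2/A.
$$
Then $\sum\omega_{ij}^2=w_1^2+w_2^2\cosh2\vartheta\leq2|w|^2\dot\rho^2/A$. By \eqref{bounds} and \eqref{curv}, it follows that
$$
|\cR(\dot\gamma,w)|\leq C\eps^{-1}p^2|w|^2.
$$
Let a normal field $\zeta$ vanish at the point of $\Delta$ where $\rho=0$. Then $\int_\Delta|\zeta|^2d\tau\leq|\Delta|^2\int_\Delta|\dot\zeta|^2d\tau$, and so
$$
\int_\Delta\cR(\dot\gamma,\zeta)\,d\tau\leq C\eps\int_\Delta|\dot\zeta|^2d\tau.
$$
We choose $\eps$ so that $C\eps\leq1$ in this inequality. The choice does not depend on the geodesic.

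\medskip
(c) Let a timelike geodesic $\gamma$ meet the layer, and let $J$ be its maximal interval of definition in $W$. It is not tangent to $\partial W$, by (B1). We claim that one of the following holds.
\begin{itemize}
\item[1)] $\gamma$ does not meet the axis, and $\dot\rho\neq0$ on $J$.
\item[2)] $J$ is open, $\gamma$ does not meet $\partial W$, and $\gamma$ passes through the layer exactly once. At the two ends of $J$ the pair $(\rho,\dot\rho)$ has opposite limits $\pm(1,\nu)$, where $\nu\in\R$.
\end{itemize}
By \eqref{radial}, $\dot\rho\neq0$ for $|\rho|<1$. By \eqref{diag}, the first integrals bound $\dot\gamma$ on compact subsets of this region. Hence there is an interval $(\tau_1,\tau_2)\subset J$ on which $\rho$ runs monotonically through the whole of $(-1,1)$.

Suppose that 1) fails. After reversing the parameter if necessary, there is $\tau_*\in J$, $\tau_*\leq\tau_1$, at which $\dot\rho=0$ or $\gamma$ meets the axis. Take the largest such $\tau_*$. In particular, $\tau_1\in J$ and $\rho(\tau_1)=\pm1$. We treat the case $\rho(\tau_1)=-1$; the other is obtained by changing the signs of $\rho$ and $E$ in the argument. By \eqref{grad},
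\begin{equation}\label{cross}
\dot\rho=-E\ \text{ whenever }\rho=-1,\qquad \dot\rho=E\ \text{ whenever }\rho=1.
\end{equation}
A timelike vector is not orthogonal to the lightlike vector $\nabla\rho$. Hence $\dot\rho(\tau_1)>0$, $E<0$, and $\tau_*<\tau_1$.

As $\tau\to\tau_2$, we have $(\rho,\dot\rho)\to(1,|E|)$ by \eqref{radial}. By \eqref{cross} this value cannot be attained. Therefore $\tau_2\notin J$, and $\tau_2$ is the right end of $J$.

On $[\tau_*,\tau_1)$ we have $\rho<-1$. The region $\rho<-1$ has an isometry that preserves $\rho$, fixes $\gamma(\tau_*)$ and reverses $\dot\gamma(\tau_*)$. In the coordinates \eqref{diag} it is $(\tilde t,\ph)\mapsto(2\tilde t_*-\tilde t,\,2\ph_*-\ph)$ if $\gamma(\tau_*)$ is off the axis, and $(\tilde t,\ph)\mapsto(2\tilde t_*-\tilde t,\,\ph+\pi)$ if it is on the axis. Here $\tilde t_*$ and $\ph_*$ are the coordinates of $\gamma(\tau_*)$. Thus $\gamma$ is defined on $(2\tau_*-\tau_1,\tau_1)$, and $\rho(\tau_*-s)=\rho(\tau_*+s)$ there. As $\tau\to2\tau_*-\tau_1$, we get $(\rho,\dot\rho)\to(-1,-|E|)$. By \eqref{cross} this value cannot be attained either. So $J=(2\tau_*-\tau_1,\tau_2)$, and 2) holds.

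\medskip
(d) Take a segment and a field $\xi$ as in (B2), and extend the segment to a maximal geodesic $\gamma$. If $\gamma$ does not meet the layer, then $I(\xi)\geq0$ by (a).

In case 1), apply \eqref{square} with $K_1=\partial_t$, $K_2=\partial_\ph$. At each endpoint of the segment either $\xi=0$, or the endpoint lies on $\partial W$ and $\dot Z_1=\dot Z_2=0$. Hence $I(\xi)\geq0$.

In case 2), $\xi$ vanishes at both endpoints, and we extend it by zero to $J$. At the parameter $\tau_0$ where $\rho=0$, the vectors $\partial_t$, $\partial_\ph$, $\dot\gamma$ are independent. So there is a Killing field $K=k_1\partial_t+k_2\partial_\ph$ whose normal part $Z=K+g(K,\dot\gamma)\dot\gamma$ satisfies $Z(\tau_0)=\xi(\tau_0)$. Let $[\alpha,\beta]\subset J$ contain the support of $\xi$ and the passage through the layer. On this segment $I(\xi-Z)\geq0$ by (a) and (b), while $I(Z,\xi)=0$ by \eqref{parts}. Consequently,
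\begin{equation}\label{subtract}
I(\xi)=I(\xi-Z)-I(Z)\geq-I(Z).
\end{equation}
Put $m(\rho)=g(K,K)=k_1^2A+k_2^2b^2$. The difference $|Z|^2-m$ is constant along $\gamma$, so \eqref{parts} gives
$$
I(Z)=\tfrac12\,m'(\rho)\,\dot\rho\,\Big|_\alpha^\beta.
$$
By (W1), $m'(-1)=-m'(1)$. By 2), the product $m'(\rho)\dot\rho$ therefore has the same limit at both ends of $J$. Thus $I(Z)\to0$ as $[\alpha,\beta]$ exhausts $J$, and \eqref{subtract} yields $I(\xi)\geq0$.
\end{proof}

\subsection{Thickened Tori and Solid Tori}

\begin{example}\label{ex:slab}
Let $a>0$ and $b\equiv1$. Take $A=1-|\rho|$ on a neighborhood of $[-1,1]$. Continue it on each side as a monotone convex function that eventually becomes constant, with the value $-1$ on the left and $-a^2$ on the right. Conditions (W1)--(W3) hold. For every lattice $\Lambda$ we obtain a block with boundary metrics $-dt^2+d\ph^2$ and $-a^2dt^2+d\ph^2$.
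\end{example}

\begin{example}\label{ex:solid}
Let $\rho_\pm=\pm2$ and $r=2-|\rho|$. For $\rho\leq\frac32$ put $b=r$ and $A=r^2-1$. For $\rho\geq\frac32$ continue these functions by the equations
$$
\frac{db}{dr}=\chi(r),\qquad \frac{dA}{dr}=2r\chi(2r).
$$
For $\rho\leq\frac32$, $\rho\neq0$, we have $b''=0$ and $A''=A'b'/b=2$. For $\rho\geq\frac32$ both functions are convex, and $b\geq r$. On this part, if $r\geq\frac14$, then $A''=2\geq2r\chi(r)/b=A'b'/b\geq0$; if $r\leq\frac13$, then $b'=0$. So (W2) holds, and (W1), (W3) are clear. We obtain a block which is a solid torus.
\end{example}

In what follows, ``invariant'' refers to the action of $\T^2$ by translations on $[0,1]\times\T^2$, or by rotations of both factors on $D^2\times S^1$.

\begin{proposition}\label{prop:slab}
Let $G_0$, $G_1$ be time-oriented Lorentzian forms with constant coefficients on $\T^2$. There is an invariant block $[0,1]\times\T^2$ that induces $G_0$ and $G_1$, with their time orientations, on its two boundary tori.
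\end{proposition}

\begin{proof}
At first we ignore time orientations. Call two forms equivalent if they are joined by an invariant block. By Lemma \ref{lem:glue} and Example \ref{ex:slab}, this is an equivalence relation.

Let $\lambda$ be a covector that is timelike for $G$. In suitable linear coordinates, $G=-dt^2+d\ph^2$ and $\lambda$ is a multiple of $dt$. By Example \ref{ex:slab}, $G$ is equivalent to $G+s\lambda^2$ whenever the latter form is Lorentzian. Apply this successively to three pairwise independent timelike covectors $\lambda_1$, $\lambda_2$, $\lambda_3$. We find that $G$ is equivalent to $G+\sum s_i\lambda_i^2$ for all small $s_i$. The forms $\lambda_i^2$ are a basis of the space of quadratic forms on $\R^2$, so the equivalence classes are open. The set of Lorentzian forms is connected, hence there is only one class.

Give the block joining $G_0$ to $G_1$ the time orientation of $G_0$. If it induces the wrong time orientation at the other end, attach the block of Example \ref{ex:slab} with $a=1$. This block preserves the boundary form and reverses its time orientation.
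\end{proof}

\begin{corollary}\label{cor:solid}
Every time-oriented Lorentzian form with constant coefficients on $\partial(D^2\times S^1)$ is induced by an invariant block $D^2\times S^1$. The central circle is timelike, and either of its directions can be prescribed as the future one.
\end{corollary}

\begin{proof}
Take the block of Example \ref{ex:solid} with the required time orientation, and attach a block from Proposition \ref{prop:slab}.
\end{proof}

\begin{example}
The group $\SU(2)=\{(z_1,z_2)\in{\mathbb C}^2 \mid |z_1|^2+|z_2|^2=1\}$ is the union of the solid tori $|z_1|\leq|z_2|$ and $|z_1|\geq|z_2|$. By Corollary \ref{cor:solid} and Lemmas \ref{lem:index}, \ref{lem:glue}, it carries a metric without causal conjugate points that is invariant under rotations of $z_1$ and $z_2$.
\end{example}

\section{Metrics on Link Exteriors}\label{sec:link}

The matrix $\Phi=\begin{pmatrix}2&1\\1&1\end{pmatrix}$ acts on $\R^2/\Z^2$. Choose linear coordinates in which $\Phi(x_1,x_2)=(e^{-l}x_1,e^{l}x_2)$, $l>0$. The mapping torus
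$$
M_\Phi=(\R\times\R^2/\Z^2)\big/\big((t,x)\sim(t+l,\Phi x)\big)
$$
carries the Lorentzian metric
$$
g_\Phi=-dt^2+e^{2t}dx_1^2+e^{-2t}dx_2^2.
$$
In the frame $e_0=\partial_t$, $e_1=e^{-t}\partial_{x_1}$, $e_2=e^{t}\partial_{x_2}$, its curvature operator is diagonal. The sectional curvatures of the planes $e_0\wedge e_1$, $e_0\wedge e_2$, $e_1\wedge e_2$ are $1$, $1$, $-1$. So, if $\omega_{ij}$ are the components of $v\wedge w$, then
\begin{equation}\label{sol}
\cR(v,w)=-\omega_{01}^2-\omega_{02}^2-\omega_{12}^2.
\end{equation}

By the exterior of a link we mean the complement of an open tubular neighborhood. The last step of the following proof is a convex change of warping functions, as in the $2\pi$-theorem of Gromov and Thurston, see \cite{BH}.

\begin{proposition}\label{prop:sol}
The exterior in $M_\Phi$ of any finite union of closed orbits of $\partial_t$ carries a defocusing metric satisfying {\rm(B1)}, and hence the structure of a block.
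\end{proposition}

\begin{proof}
We change the metric in a small neighborhood of each of the given orbits. After a translation, the orbit is $x=0$. Put
$$
y_1=e^tx_1,\qquad y_2=e^{-t}x_2,\qquad T=t+\tfrac12(y_1^2-y_2^2),\qquad \eta=y_1dy_1-y_2dy_2.
$$
Then $(T,y)$ are coordinates near the orbit, with $T$ defined modulo its period, and
\begin{align*}
g_\Phi&=-(1-|y|^2)\,dt^2-2\eta\,dt+|dy|^2\\
&=-(1-|y|^2)\,dT^2-2|y|^2\eta\,dT+(1+|y|^2)\,\eta^2+|dy|^2.
\end{align*}
In the coordinates $z_i=y_i+y_i^3/3$ this becomes
\begin{equation}\label{jet}
g_\Phi=-(1-|z|^2)\,dT^2+|dz|^2-(z_1dz_1+z_2dz_2)^2+O(|z|^3).
\end{equation}
Write $z=(\sinh s\cos\ph,\ \sinh s\sin\ph)$, and consider for small $s$ the smooth metric
$$
g_0=-\cos^2s\,dT^2+ds^2+\sinh^2s\,d\ph^2
=-\cos^2s\,dT^2+|dz|^2-\frac{(z_1dz_1+z_2dz_2)^2}{1+|z|^2}.
$$
It has the same expansion \eqref{jet}. Hence the metrics
$$
g_\Phi+\big(1-\chi(|z|/\delta)\big)(g_0-g_\Phi)
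$$
converge to $g_\Phi$ in $C^2$ as $\delta\to0$. The form \eqref{sol} is negative definite on bivectors, so these metrics are defocusing for small $\delta$. Fix one of them. It equals $g_0$ for $s\leq\delta_1$, where $0<\delta_1<1$.

For $s\leq\delta_1$ we now take the metric $-f(s)^2dT^2+ds^2+b(s)^2d\ph^2$, where
$$
f'=-\chi(s/\delta_1)\sin s,\qquad b'=\chi(s/\delta_1)\cosh s,
$$
and $f=\cos s$, $b=\sinh s$ for $s\geq\delta_1/2$. Both functions are positive, since $f\geq\cos\delta_1$ and $b\geq\sinh(\delta_1/3)$. Moreover, $f',f''\leq0$ and $b',b''\geq0$. In the frame $\partial_T/f$, $\partial_s$, $\partial_\ph/b$ we have
$$
\cR(v,w)=\frac{f''}{f}\,\omega_{01}^2+\frac{f'b'}{fb}\,\omega_{02}^2-\frac{b''}{b}\,\omega_{12}^2\leq0.
$$
For $s\leq\delta_1/3$ both functions are constant. Removing the set $s<\delta_1/4$ gives a boundary torus satisfying (B1).
\end{proof}

The exterior of the closed orbit through $0\in\R^2/\Z^2$ is diffeomorphic to the exterior of the figure-eight knot in $S^3$, and $\partial_t$ is transverse to the fibration of this knot exterior over the circle. We use the following two theorems.

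\begin{theorem}[Ghrist \cite{Gh}]\label{th:ghrist}
Under this identification, every tame link in $S^3$ is isotopic in $S^3$ to a finite union of closed orbits of $\partial_t$.
\end{theorem}

\begin{theorem}[Lickorish \cite{Li}, Wallace \cite{Wa}]\label{th:lw}
Every closed connected orientable three-manifold is obtained from the exterior of a link in $S^3$ by attaching solid tori.
\end{theorem}

\begin{corollary}\label{cor:dec}
Every closed connected orientable three-manifold $M$ is the union of a block $N$ and disjoint solid tori $V_1,\dots,V_k$, $k\geq1$, attached along $\partial N$. The central circles of the $V_i$ generate $H_1(M;\Z)$.
\end{corollary}

\begin{proof}
By Theorem \ref{th:ghrist}, the link in Theorem \ref{th:lw} can be taken to consist of closed orbits. Add the figure-eight knot to it, and reattach the tubular neighborhood of this knot without change. The exterior $N$ of the enlarged link is a block by Proposition \ref{prop:sol}. Since $N$ is a link exterior in $S^3$, the group $H_1(N;\Z)$ is generated by curves on $\partial N$. This group maps onto $H_1(M;\Z)$, and a curve on $\partial V_i$ is homologous in $V_i$ to a multiple of the central circle.
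\end{proof}

\section{Homotopy Classes}\label{sec:hom}

In this section a \emph{field} is a nowhere vanishing continuous vector field, and homology has integer coefficients. In a frame, a field defines a map to $S^2$. We use the following standard facts of obstruction theory, cf.\ \cite[Sec.~4.2]{Ge}. Let $U$ be a compact connected oriented three-manifold. Two fields that agree on $\partial U$ have a difference class in $H^2(U,\partial U)\cong H_1(U)$. This class is additive and is natural under orientation-preserving diffeomorphisms. If it vanishes, then after a homotopy relative to $\partial U$ the fields agree outside any prescribed ball. On the ball they then differ by an element of $\pi_3(S^2)\cong\Z$.

\begin{proposition}\label{prop:hom}
Let $V=D^2\times S^1$, and let $G$ be a time-oriented Lorentzian form with constant coefficients on $\partial V$. Let $X$ be a field on $V$ that is invariant, tangent to $\partial V$ and future timelike for $G$ along $\partial V$. Then $V$ has the structure of a block inducing $G$, such that $X$ is homotopic relative to $\partial V$ to a future timelike field.
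\end{proposition}

\begin{proof}
We use cylindrical coordinates $(r,\ph,z)$ on $V$, with $r\leq1$. A set $r_1\leq r\leq r_2$ with $r_1>0$ is called a slab. In the cylindrical frame an invariant field is a path in $\R^3\setminus\{0\}$, and this space is simply connected. Hence two invariant fields on a slab with the same boundary values are homotopic relative to the boundary, through invariant fields. The same is true on a solid torus, provided that the fields point in the same direction along the central circle.

\medskip
(a) \emph{Twists.} Let a field $Y$ be invariant on a slab $S$, and let $\sigma$ be one of the fields $\pm\partial_\ph$, $\pm\partial_z$. By an invariant homotopy relative to $\partial S$, make $Y=\sigma$ on a smaller slab $S'$. The slab $S'$ is the product of an annulus and an orbit $S^1$ of $\sigma$. Choose a disc $D$ inside the annulus. On the tube $D\times S^1$, replace $Y$ by a field that is invariant under rotations of $D$ and of $S^1$, equals $\sigma$ on the boundary, and equals $-\sigma$ on the central circle. We call this operation a twist along $\sigma$. It is an analogue of the Lutz twist.

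In the product frame the new field defines a map $D/\partial D\to S^2$ of degree $\pm1$. So the difference class of a twist in $H_1(S)$ is, up to sign, the class of an orbit of $\sigma$. The diffeomorphism $(r,\ph,z)\mapsto(r,-\ph,-z)$ preserves the orientation, acts as $-1$ on $H_1(S)$, and takes a twist along $\sigma$ to a twist along $-\sigma$. Thus both signs occur.

\medskip
(b) \emph{Twists give every homotopy class.} Start with an invariant field $Y_0$ that equals $X$ on $\partial V$ and $\partial_z$ for $r\leq\frac12$. An orbit of $\partial_z$ generates $H_1(V)$. So, by twists along $\pm\partial_z$ in disjoint slabs of the region $\frac12<r<1$, we obtain a field whose difference class with $X$ is zero. It remains to produce an arbitrary element of $\pi_3(S^2)$ in the region $r<\frac12$.

We do this by twists along $\pm\partial_\ph$ in disjoint slabs of that region. They keep the field there invariant under rotations in $\ph$. In the cylindrical frame such a field is a map from the annulus $\{(r,z)\mid 0\leq r\leq\frac12\}$ to $S^2$, equal to $\partial_z$ near the boundary. Its homotopy class relative to the boundary is determined by its degree, and by (a) the twists give any degree $j\in\Z$.

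A map of degree $j$ is homotopic to one that equals $\partial_z$ outside $|j|$ small discs at different heights $z$. On each disc it takes the value $-\partial_z$ once, with local degree equal to the sign of $j$. The tubes swept out by these discs lie in disjoint balls $\{r\leq\frac12,\ |z-z_i|\leq\delta\}$, and the field equals $\partial_z$ on the boundary of each ball. Now pass to the Cartesian frame. In each ball the preimage of $-\partial_z$ is a round circle. Its framing makes one full turn, because the cylindrical frame makes one turn about $\partial_z$. So the Hopf invariant in the ball is $\pm1$. Composition with the reflection $z\mapsto2z_i-z$ changes the signs of both the degree and the Hopf invariant. The total change is therefore $j$ times a fixed generator of $\pi_3(S^2)$.

Thus $X$ is homotopic, relative to $\partial V$, to a field $Y$ obtained from $Y_0$ by finitely many twists in disjoint slabs.

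\medskip
(c) \emph{Construction of the metric.} Cut $V$ along the boundaries of the slabs $S'$ and of the tubes used in these twists. There are pieces of three kinds: products $P\times S^1$, where $P$ is a sphere with three holes and $Y=\sigma$ is tangent to $S^1$; slabs on which $Y$ is invariant; and solid tori on which $Y$ is invariant.

On each piece $P\times S^1$ take the block of Example \ref{ex:pants}, with $\sigma$ future-directed and with arc length on $\partial P$ proportional to the angular coordinates. Together with $G$, this prescribes a time-oriented form with constant coefficients on every boundary torus of the remaining pieces. On these pieces take the blocks of Proposition \ref{prop:slab} and Corollary \ref{cor:solid}, with $Y$ future-directed along the central circles. By Lemma \ref{lem:glue}, $V$ becomes a block.

On the pieces $P\times S^1$ the field $Y$ is future timelike. On each of the other pieces there is an invariant future timelike field with the same boundary values as $Y$. By the remark at the beginning of the proof, it is homotopic to $Y$ relative to the boundary.
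\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Since the Euler characteristic of $M$ is zero, $M$ carries a time-oriented Lorentzian metric. Let $\bar g$ be any such metric, and let $X$ be a future timelike field for it. Take the decomposition $M=N\cup V_1\cup\dots\cup V_k$ from Corollary \ref{cor:dec}. Let $X_N$ be a future timelike field of the block $N$ that equals $\partial_T$ on $\partial N$. Every diffeomorphism of a torus is isotopic to a linear one. So we may identify each $V_i$ with $D^2\times S^1$ in such a way that the form induced from $N$ has constant coefficients and $X_N$ is invariant on $\partial V_i$. In particular, $X_N$ extends to a field on $M$, invariant on each $V_i$.

By Poincar\'e duality, the map $H^2(M,N)\to H^2(M)$ is identified with the map $\bigoplus H_1(V_i)\to H_1(M)$, which is onto. Hence the restriction map $H^2(M)\to H^2(N)$ is zero, and the difference class of $X$ and $X_N$ vanishes on $N$. The manifold $N$ has nonempty boundary, so it has the homotopy type of a two-dimensional complex. Therefore the two fields are homotopic over $N$. Extending this homotopy to $M$, we deform $X$ to a field equal to $X_N$ on $N$.

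Apply Proposition \ref{prop:hom} to this field on each $V_i$. By Lemma \ref{lem:glue} we obtain a metric $g$ for which $M$ is a block, and by Lemma \ref{lem:index} it has no causal conjugate points. A future timelike field of $g$ is homotopic to $X$.

Finally, every time-oriented Lorentzian metric with a smooth future timelike field $Y$ can be written as
$$
h-2\,\frac{h(Y,\cdot)^2}{h(Y,Y)}
$$
with $h$ Riemannian. Join the Riemannian metrics corresponding to $\bar g$ and $g$ by a segment, and the two fields by a smooth homotopy. The displayed formula then gives a path of time-oriented Lorentzian metrics from $\bar g$ to $g$.
\end{proof}

The restrictions stated after Theorem \ref{main} both come from the block of Example \ref{ex:solid}, which each of these metrics contains. A timelike geodesic with $E\neq0$ that meets its layer is incomplete, by \eqref{radial} and \eqref{cross}. Its torus $\rho=0$ is spacelike and separates $M$, so admissible curves cross it in one direction only.

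\begin{thebibliography}{99}

\bibitem{AS}
A.Z. Ali, Yu.L. Sachkov, {\it The Lorentzian Problem on the Group $\SU(2)$}, arXiv preprint, July 2026.

\bibitem{BM}
C. Bavard, P. Mounoud, {\it Sur les surfaces lorentziennes compactes sans points conjugu\'es}, Geom. Topol., 2013, Volume 17, 469--492.

\bibitem{Me}
L. Mehidi, {\it Points conjugu\'es des tores lorentziens}, PhD thesis, Universit\'e de Bordeaux, 2019.

\bibitem{GPR}
M. Guti\'errez, F.J. Palomo, A. Romero, {\it A Berger--Green type inequality for compact Lorentzian manifolds}, Trans. Amer. Math. Soc., 2002, Volume 354, 4505--4523; erratum, 2003, Volume 355, 5119--5120.

\bibitem{BEE}
J.K. Beem, P.E. Ehrlich, K.L. Easley, {\it Global Lorentzian Geometry}, 2nd ed., Marcel Dekker, 1996.

\bibitem{CFH}
I.P. Costa e Silva, J.L. Flores, K.P.R. Honorato, {\it Path-lifting properties of the exponential map with applications to geodesics}, arXiv:2107.14328.

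\bibitem{Ge}
H. Geiges, {\it An Introduction to Contact Topology}, Cambridge University Press, 2008.

\bibitem{Ga}
G.J. Galloway, {\it Compact Lorentzian manifolds without closed nonspacelike geodesics}, Proc. Amer. Math. Soc., 1986, Volume 98, 119--123.

\bibitem{ON}
B. O'Neill, {\it Semi-Riemannian Geometry with Applications to Relativity}, Academic Press, 1983.

\bibitem{BH}
S.A. Bleiler, C.D. Hodgson, {\it Spherical space forms and Dehn filling}, Topology, 1996, Volume 35, 809--833.

\bibitem{Gh}
R.W. Ghrist, {\it Branched two-manifolds supporting all links}, Topology, 1997, Volume 36, 423--448.

\bibitem{Li}
W.B.R. Lickorish, {\it A representation of orientable combinatorial 3-manifolds}, Ann. of Math., 1962, Volume 76, 531--540.

\bibitem{Wa}
A.H. Wallace, {\it Modifications and cobounding manifolds}, Canad. J. Math., 1960, Volume 12, 503--528.

\end{thebibliography}
\end{document}
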